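\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf b}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Circular Interval Analysis and the Acyclic Bellman Equation:\\
Outer Estimates with Logarithmic Backward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over idempotent and positive semirings, interval arithmetic gives exact
bounds for the Bellman equation $x=Ax+b$. We find a substitute for this fact
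over the complex field. Suppose that the coefficients range independently
over discs and that the graph of the system is acyclic, with at most $d$
nodes on a path. This covers $d$ steps of a linear iteration whose
coefficients may change at every step. We prove that the natural
semidefinite enclosure of the solution set lies in the convex hull of the
solution set for the same data with all radii multiplied by
$6(\lceil\log_2d\rceil+2)$. The factor does not depend on the dimension, the
midpoints or the radii. The proof rests on a Grothendieck inequality for
chains, and in that inequality the logarithmic order is sharp. A
dimension-free convergence criterion follows. For systems of order $n$ with
cycles, the same enclosure may require a factor of order at least
$\sqrt{n/\log n}$.
\end{abstract}

\noindent\textbf{MSC codes:} 65G40, 46B28, 90C22, 93D09

\section*{Introduction}

Litvinov and Sobolevski\u\i\ \cite{LS} showed that the interval Bellman
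equation over an idempotent semiring has an exact outer estimate that can be
found in polynomially many operations, however wide the intervals are. They
gave a spectral criterion of convergence for the associated iteration, and
they extended the exactness theorem to positive semirings. Their arguments
depend on an order preserved by the arithmetic. We ask what is left of these
results in complex circular arithmetic \cite{GH,AH}, which has no such order.

There, cancellation makes straightforward interval evaluation overestimate
exponentially in the number of steps, even for a triangular system. This is
the \emph{wrapping effect}. Many remedies are known, among them changes of
basis, ellipsoids and zonotopes; see \cite{Neumaier,Kuhn,Revol}. Exact bounds
are out of reach unless $P=NP$, as in much of interval linear algebra
\cite{HHC}. Indeed, three steps suffice to encode the maximum of a bilinear
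form over a polydisc, and this is $NP$-hard to compute \cite{BRS}.

It is therefore natural to measure an estimate by its \emph{backward error}:
by what factor must the radii of the data be multiplied before the true
solutions spread as far as the estimate does? Over a positive semiring the
factor is $1$. Our main result, Theorem~\ref{t:main}, states that for acyclic
systems with disc coefficients and at most $d$ nodes on a path, the factor
\[
  K_d=6(\lceil\log_2d\rceil+2)
\]
is attained in polynomial time, up to an arbitrarily small outward rounding.
No smallness, stability or conditioning is assumed.

The estimate itself is a standard semidefinite relaxation. Relaxations of
this kind go back to Doyle's diagonal scaling \cite{Doyle}, and they have
been applied to uncertain equations and recurrences in \cite{CE,CBH}. Our
contribution is the bound on the error. The matrix cube theorems \cite{BNR}
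give dimension-free bounds for conditions that are affine in the uncertain
data. In particular they compare diagonal scaling with quadratic stability,
but not with the true trajectories. For a general set of matrices,
ellipsoidal norms determine the true growth rate only within a factor
$\sqrt n$ per step \cite{BNT}.

The closest analytic results are Krivine's form of Grothendieck's theorem
\cite{Krivine} and Blei's multilinear inequalities \cite{Blei}. They apply
when every term of the solution contains a perturbation from every step. In
an interval system a term may use the midpoints at any subset of the steps,
so one construction has to serve $2^d$ patterns at once.
Theorem~\ref{t:chains} gives such a construction, and we show that its
logarithmic cost is necessary. We do not claim that the order $\log d$ is
also optimal for the enclosure problem.

There are five sections. Section~\ref{s:def} fixes the notation.
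Section~\ref{s:vec} defines the estimate and shows how to compute it.
Section~\ref{s:gro}, the core of the paper, proves the inequality for chains.
Section~\ref{s:app} applies it to outer estimates and to convergence of the
iteration. Section~\ref{s:lim} shows that the main theorem fails if cycles
are admitted or if discs are replaced by real intervals.

\section{Circular intervals and the Bellman equation}\label{s:def}

\subsection{Basic definitions}

A \emph{circular interval} is a disc $\{m;r\}=\{z\in\C:|z-m|\le r\}$, where
$r\ge0$. For a complex matrix $M$ and a nonnegative matrix $R$ of the same
size, $\A=\{M;R\}$ is the set of matrices $A$ with
$|A_{ij}-M_{ij}|\le R_{ij}$ for all $i,j$. Its \emph{$K$-fold inflation} is
$\A^{[K]}=\{M;KR\}$.

Consider the stationary Bellman equation
\begin{equation}\label{e:bell}
  x=Ax+b,\qquad A\in\A,\quad b\in\B,\quad x\in\C^n .
\end{equation}
Let $\Sigma$ be its united solution set, that is, the set of all $x$ that
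satisfy \eqref{e:bell} for some such $A$ and $b$. Let $\Sigma_K$ be the
united solution set for $\A^{[K]}$ and $\B^{[K]}$.

We treat $\B$ as column number $0$ of $\A$ and put $x_0=1$. Then
\eqref{e:bell} becomes
\begin{equation}\label{e:theta}
  x_i=\sum_{j=0}^n(M_{ij}+R_{ij}\theta_{ij})x_j,\qquad i=1,\dots,n,
\end{equation}
with $|\theta_{ij}|\le1$ for $\Sigma$ and $|\theta_{ij}|\le K$ for
$\Sigma_K$. The solution for $\theta=0$ is denoted by $x^\circ$. It is unique
in all systems considered below.

The \emph{graph} of the system has nodes $1,\dots,n$, and it has an arc
$(i,j)$ whenever $M_{ij}\ne0$ or $R_{ij}\ne0$. The system is \emph{acyclic of
depth at most $d$} if this graph has no cycles or loops and every path has at
most $d$ nodes. The \emph{level} $h(i)\in\{1,\dots,d\}$ is then the largest
number of nodes on a path starting at $i$. Levels decrease strictly along
arcs, so \eqref{e:theta} determines $x$ as a polynomial in $\theta$. In
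particular, $\Sigma_K$ is compact.

\subsection{Examples of acyclic systems}

\begin{example}
A strictly triangular system of order $n$ has depth at most $n$.
\end{example}

\begin{example}
Consider the iteration $x^{(k)}=A_kx^{(k-1)}+b_k$, $k=1,\dots,d$, with
$x^{(0)}=0$, where $A_k\in\A_k$ and $b_k\in\B_k$ are chosen independently. It
is a system of depth at most $d$ for the vector $(x^{(1)},\dots,x^{(d)})$,
whatever the dimension of the $x^{(k)}$. Here $\Sigma$ is the set of all
trajectories.
\end{example}

\begin{example}
Let the matrices of the preceding example have the form
$A_k=M_k+\sum_a\theta_{ka}p_{ka}q_{ka}^T$, with independent parameters
$|\theta_{ka}|\le1$. Introducing the numbers $q_{ka}^Tx^{(k-1)}$ and
$\theta_{ka}q_{ka}^Tx^{(k-1)}$ as new unknowns gives a system of depth at
most $3d$.
\end{example}

\section{Vector-valued solutions}\label{s:vec}

\subsection{The outer estimate}

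Let $H$ be an infinite-dimensional complex Hilbert space, with inner product
linear in the first argument. Fix a unit vector $e\in H$. A \emph{vector
solution} consists of vectors $X_0=e$, $X_1,\dots,X_n$ and $U_{ij}$ in $H$
such that
\begin{equation}\label{e:vec}
  X_i=\sum_{j=0}^n(M_{ij}X_j+R_{ij}U_{ij}),\qquad
  \|U_{ij}\|\le\|X_j\|
\end{equation}
for $1\le i\le n$ and $0\le j\le n$. For $c\in\C^n$ write
$c^TX=\sum_{i\ge1}c_iX_i$ and define
\[
  \Delta(c)=\sup\|c^TX-(c^Tx^\circ)e\|,
\]
where the supremum is over all vector solutions. Our outer estimate is the
convex set
\[
  \mathcal E=\{x\in\C^n: |c^T(x-x^\circ)|\le\Delta(c)
  \text{ for all }c\in\C^n\}.
\]
Every solution of \eqref{e:theta} with $|\theta_{ij}|\le1$ gives the vector
solution $X_j=x_je$, $U_{ij}=\theta_{ij}x_je$. Hence
$\Sigma\subset\mathcal E$.

\subsection{Computation of the estimate}

\begin{prop}\label{p:comp}
Let the system be acyclic, and let the data and $c$ have rational real and
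imaginary parts. For rational $0<\delta<1$, a number in
$[\Delta(c),\Delta(c)+\delta]$ can be computed in time polynomial in the
length of the data, $c$ and $\delta$.
\end{prop}

\begin{proof}
Go through the levels in increasing order and express each $X_j$ as a linear
form in $e$ and the vectors $U$. Whenever the form $X_j$ vanishes
identically, delete the vectors $U_{ij}$, which must be zero. The
coefficients of these forms have polynomial length.

Let $Z$ be the Gram matrix of $e$ and the remaining $U_{ij}$. The conditions
$\|e\|^2=1$ and $\|U_{ij}\|^2\le\|X_j\|^2$ are linear in $Z$, and so is
$\|c^TX-(c^Tx^\circ)e\|^2$. Thus $\Delta(c)^2$ is the value of a semidefinite
program of polynomial size.

Since $\|X_i\|\le\sum_j(|M_{ij}|+R_{ij})\|X_j\|$, the feasible set lies in a
ball of radius $2^{\mathrm{poly}}$. Now take $e$ and the remaining $U_{ij}$
mutually orthogonal, with $\|U_{ij}\|^2=\frac12\|X_j\|^2$. This gives a
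positive definite diagonal matrix of polynomial length that satisfies all the
inequalities strictly. So the feasible set contains a known ball of radius
$2^{-\mathrm{poly}}$ in the hyperplane $\|e\|^2=1$. Under these conditions
the ellipsoid method finds the value of a semidefinite program to any
prescribed number of digits in polynomial time \cite{GLS}.
\end{proof}

\section{A Grothendieck inequality for chains}\label{s:gro}

\subsection{A known theorem}

\begin{thm}[Grothendieck]\label{t:G}
Let $(u_a)$ and $(v_b)$ be finite families in the unit ball of $H$. There are
random variables $\xi_a$ and $\eta_b$ of modulus $1$, on a finite probability
space, such that $\E\,\xi_a\eta_b=\frac12\ip{u_a}{v_b}$ for all $a,b$.
\end{thm}

This is the dual form of the statement that the complex Grothendieck constant
is at most $2$; see \cite{Pisier}.

\subsection{A bounded function with a one-sided spectrum}

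We need a function that behaves like $\zeta_1+\dots+\zeta_m$ but has modulus
$O(\sqrt m)$, and whose additional Fourier terms will do no harm. It comes
from Schur's algorithm. Fournier \cite{Fournier} used this algorithm to
construct bounded functions with prescribed lacunary coefficients.

Let $(p_1,\dots,p_m)$ be an integer vector with partial sums
$s_j=p_1+\dots+p_j$. Call it \emph{admissible} if $s_m=1$ and, for some
$j_0$, we have $s_j=0$ for $j<j_0$ and $s_j\ge1$ for $j\ge j_0$. An
admissible vector whose partial sums are all at most $1$ is a coordinate
vector.

\begin{lm}\label{l:schur}
For every $m\ge1$ there is a function $G_m$ on the torus
$|\zeta_1|=\dots=|\zeta_m|=1$, with an absolutely convergent Fourier series,
such that
\begin{enumerate}
\item $|G_m|\le\sqrt{6m}$;
\item only monomials $\zeta_1^{p_1}\cdots\zeta_m^{p_m}$ with admissible
exponents occur in $G_m$;
\item the coefficient of each $\zeta_j$ is real and at least $1$.
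\end{enumerate}
\end{lm}

\begin{proof}
Put $\gamma=(2m)^{-1/2}$, $f_0=0$, and
\[
  f_j=\frac{f_{j-1}+\gamma\zeta_j}{1+\gamma\bar\zeta_jf_{j-1}}
     =\gamma\zeta_j+(1-\gamma^2)\sum_{l\ge1}
      (-\gamma\bar\zeta_j)^{l-1}f_{j-1}^{\,l}.
\]
Each step applies an automorphism of the unit disc, so $|f_j|<1$. The series
converges uniformly. Each $f_j$ is real analytic on the torus, so its Fourier
series converges absolutely.

Suppose that $f_{j-1}$ has only admissible exponents. For a product of $l$ of
its monomials, the partial sums are zero up to some place and positive
afterwards, and $s_{j-1}=l$. The factor $\bar\zeta_j^{\,l-1}$ then makes
$s_j=1$. So $f_j$ has only admissible exponents. Moreover, terms with $l\ge2$
never produce a single variable. The coefficient of $\zeta_j$ in $f_m$ is
therefore $\gamma(1-\gamma^2)^{m-j}$.

Set $G_m=\sqrt{6m}\,f_m$. Its linear coefficients are at least
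\[
  \sqrt3\Bigl(1+\frac1{2m-1}\Bigr)^{-(m-1)}\ge\sqrt3\,\exp(-1/2)>1.\qedhere
\]
\end{proof}

\subsection{The moment theorem}

Let $I$ be a finite set with a level function $h\colon I\to\{1,\dots,d\}$. A
\emph{chain} is a sequence $a_1,\dots,a_r$ in $I$, with $r\ge1$, such that
$h(a_1)<\dots<h(a_r)$.

\begin{thm}\label{t:chains}
For $a\in I$, let $u_a,v_a$ lie in the unit ball of $H$, and let
$\alpha_a,\beta_a$ be complex numbers of modulus at most $1$. There is a
probability measure $\mu$ on the polydisc
$\{\theta\in\C^I:|\theta_a|\le K_d\}$ such that, for every chain,
\begin{equation}\label{e:mom}
  \int\theta_{a_1}\cdots\theta_{a_r}\,d\mu
  =\alpha_{a_1}\,\ip{u_{a_1}}{v_{a_2}}\cdots
   \ip{u_{a_{r-1}}}{v_{a_r}}\,\beta_{a_r}.
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: cuts.} We use the dyadic decomposition familiar from the
Rademacher--Menshov theorem. Let $L=\lceil\log_2d\rceil$ and $D=2^L$. Place
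level $k$ at the point $k-\frac12$ of the segment $[0,D]$, and call the
integers $0,\dots,D$ \emph{cuts}.

The point $k-\frac12$ lies in $L$ dyadic intervals of lengths $2,4,\dots,D$.
Consider their $L$ distinct midpoints together with $0$ and $D$. Let $O(k)$
consist of those to the right of $k-\frac12$, and $N(k)$ of those to the
left. Then
\[
  |O(k)|+|N(k)|=L+2 .
\]
If $k<l$, then $O(k)\cap N(l)$ has exactly one element. It is the midpoint of
the smallest dyadic interval containing both levels.

\emph{Step 2: the measure.} List $O(k)$ in decreasing order and $N(k)$ in
increasing order, so that in each list the farthest cut comes first. These
lists will index the variables of $G_{|O(k)|}$ and $G_{|N(k)|}$. For $h(a)=k$
and $\nu\in O(k)\cup N(k)$, let $\lambda_a^\nu\ge1$ be the coefficient of the
variable indexed by $\nu$ in the corresponding function.

For each cut $0<\nu<D$, Theorem~\ref{t:G} gives unimodular random variables
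with
\[
  \E\,\xi_a^\nu\eta_b^\nu
  =\frac{\ip{u_a}{v_b}}{2\lambda_a^\nu\lambda_b^\nu}
  \qquad\text{whenever }\nu\in O(h(a))\cap N(h(b)).
\]
For the two end cuts take unimodular random variables with
$\E\,\eta_a^0=\alpha_a/\lambda_a^0$ and $\E\,\xi_a^D=\beta_a/\lambda_a^D$.
Let the families belonging to different cuts be independent. Let
$z_0,\dots,z_D$ be uniform on the unit circle, independent of each other and
of these families. For $h(a)=k$ define
\[
  \theta_a=2\,
  G_{|N(k)|}\bigl((\bar z_\nu\eta_a^\nu)_{\nu\in N(k)}\bigr)\,
  G_{|O(k)|}\bigl((z_\nu\xi_a^\nu)_{\nu\in O(k)}\bigr).
\]
By Lemma~\ref{l:schur},
\[
  |\theta_a|\le12\sqrt{|N(k)|\,|O(k)|}\le6(L+2)=K_d .
\]
The function $\Psi=1+\Re(z_0\bar z_D)$ is nonnegative and has mean $1$. Let
$\mu$ be the distribution of $\theta$ under the probability with density
$\Psi$.

\emph{Step 3: only one term survives.} Fix a chain and put
$t_s=h(a_s)-\frac12$. Expand $\Psi\theta_{a_1}\cdots\theta_{a_r}$ using the
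absolutely convergent series of the functions $G$. A term of the expansion
takes a power $(z_0\bar z_D)^\tau$ from $\Psi$, where $\tau\in\{-1,0,1\}$,
and it takes from each $\theta_{a_s}$ a monomial
\[
  \prod_{\nu\in N(h(a_s))}(\bar z_\nu\eta_{a_s}^\nu)^{q_s(\nu)}
  \prod_{\nu\in O(h(a_s))}(z_\nu\xi_{a_s}^\nu)^{p_s(\nu)}
\]
with admissible $q_s$ and $p_s$. Extend $p_s$ and $q_s$ by zero to all cuts.
If the term has nonzero mean, the total exponent of every $z_\nu$ vanishes.
In particular,
\begin{equation}\label{e:bal}
  \sum_sq_s(0)=\tau,\qquad
  \sum_sp_s(\nu)=\sum_sq_s(\nu)\quad(0<\nu<D).
\end{equation}

For $t\in(0,D)$ that is not an integer or a half-integer, put
\[
  Q_s(t)=\mathbf 1_{t<t_s}\sum_{\nu<t}q_s(\nu),\qquad
  P_s(t)=\mathbf 1_{t>t_s}\sum_{\nu>t}p_s(\nu),\qquad
  \Phi=\sum_{s=1}^r(Q_s+P_s).
\]
By the ordering of the lists, $Q_s$ runs through the partial sums of $q_s$ on
$(0,t_s)$, and $P_s$ runs through those of $p_s$ on $(t_s,D)$. So all these
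functions are nonnegative.

When $t$ passes $t_s$, the function $Q_s$ falls from $1$ to $0$ and $P_s$
rises from $0$ to $1$. When $t$ passes a cut, $\Phi$ does not change, by
\eqref{e:bal}. Hence $\Phi$ is constant, and its value near $0$ is $\tau$.
Since $\Phi\ge1$ near $t_1$, we get $\tau=1$ and $\Phi\equiv1$.

It follows that no partial sum exceeds $1$, so all $q_s$ and $p_s$ are
coordinate vectors. Thus $Q_s+P_s$ is the indicator of an interval
$(\nu_s',\nu_s)$ containing $t_s$, where $\nu_s'\in N(h(a_s))$ and
$\nu_s\in O(h(a_s))$. These intervals tile $(0,D)$. Therefore $\nu_1'=0$ and
$\nu_r=D$, and for $s<r$ the cut $\nu_s=\nu'_{s+1}$ is the unique element of
$O(h(a_s))\cap N(h(a_{s+1}))$. This determines the term.

\emph{Step 4: its value.} The cuts $0,\nu_1,\dots,\nu_{r-1},D$ are distinct,
so the mean of this term factors over them. The coefficient of $z_0\bar z_D$
in $\Psi$ is $\frac12$, and the coefficients $\lambda$ cancel. The mean is
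\[
  2^r\cdot\frac12\cdot\alpha_{a_1}
  \prod_{s=1}^{r-1}\frac{\ip{u_{a_s}}{v_{a_{s+1}}}}2\cdot\beta_{a_r},
\]
which is \eqref{e:mom}.
\end{proof}

\subsection{Sharpness of the logarithm}

The obstruction is the logarithmic growth of the triangular projection
\cite{KP}, applied many times in succession.

\begin{prop}\label{p:sharp}
If Theorem~\ref{t:chains} holds for $d$ levels with $K$ in place of $K_d$,
then $K\ge(1/\pi-o(1))\ln d$ as $d\to\infty$.
\end{prop}

\begin{proof}
Let $r=\lceil\ln d\rceil$ and $N=\lfloor d/r\rfloor$. Take
$I=\{1,\dots,r\}\times\{1,\dots,N\}$ with the injective level function
$h(s,k)=r(k-1)+s$. Let $e_0,\dots,e_r$ be orthonormal, and put
$u_{s,k}=e_s$, $v_{s,k}=e_{s-1}$ and $\alpha=\beta=1$.

Let $T_{kl}=1/(l-k)$ for $k\ne l$ and $T_{kk}=0$. Hilbert's inequality gives
$\|T\|\le\pi$. So the polynomial
\[
  F(\theta)=\frac1N\sum_{k_1,\dots,k_r}
  \theta_{1,k_1}T_{k_1k_2}\theta_{2,k_2}\cdots
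  T_{k_{r-1}k_r}\theta_{r,k_r}
\]
satisfies $|F|\le\pi^{r-1}K^r$ on the polydisc of radius $K$.

The variables of each nonzero term form a chain after sorting. By
\eqref{e:mom}, their product has integral $1$ if $k_1<\dots<k_r$ and $0$
otherwise. All surviving terms are positive. Keeping those with $k_1\le N/2$
and $k_{s+1}-k_s\le N/(2r)$, we obtain for large $d$
\[
  \pi^{r-1}K^r\ge\int F\,d\mu\ge\frac13\Bigl(\ln\frac N{2r}\Bigr)^{r-1}.
\]
Taking $r$th roots completes the proof.
\end{proof}

\section{Application to the Bellman equation}\label{s:app}

\subsection{Backward error of the outer estimate}

\begin{thm}\label{t:main}
Let the circular interval system \eqref{e:bell} be acyclic of depth at most
$d$, and let $K=K_d=6(\lceil\log_2d\rceil+2)$. Then for every $c\in\C^n$,
\begin{equation}\label{e:main}
  \max_{x\in\Sigma}|c^T(x-x^\circ)|\ \le\ \Delta(c)\ \le\
  \max_{x\in\Sigma_K}\Re c^T(x-x^\circ).
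\end{equation}
Consequently
\[
  \Sigma\subset\mathcal E\subset\conv\Sigma_K .
\]
\end{thm}

\begin{proof}
The left inequality was noted in Section~\ref{s:vec}. For the right one, let
$I$ be the set of pairs $a=(i,j)$, $0\le j\le n$, with $R_{ij}>0$, and give
$(i,j)$ the level $h(i)$.

Solve \eqref{e:theta} by substitution. Each term of the result follows a path
of the graph and ends in column $0$, and levels decrease along the path.
Hence
\begin{equation}\label{e:exp}
  c^T(x(\theta)-x^\circ)=\sum_{\text{chains}}
  g_{a_1\dots a_r}\,\theta_{a_r}\cdots\theta_{a_1},
\end{equation}
where the numbers $g_{a_1\dots a_r}$ depend only on $M$, $R$ and $c$.

Take a vector solution. For $a=(i,j)$ put $v_a=X_j/\|X_j\|$ and
$u_a=U_{ij}/\|X_j\|$, or $u_a=v_a=0$ if $X_j=0$. These vectors lie in the
unit ball. The operator $T_a=\ip{\,\cdot\,}{v_a}u_a$ takes $X_j$ to $U_{ij}$.
So \eqref{e:vec} is \eqref{e:theta} with the operators $T_a$ in place of the
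numbers $\theta_a$, and the same substitution gives
\[
  c^TX-(c^Tx^\circ)e=\sum_{\text{chains}}
  g_{a_1\dots a_r}\,T_{a_r}\cdots T_{a_1}e .
\]

Choose a unit vector $f$ such that the inner product of the left side with
$f$ equals the norm of the left side. We have
\[
  \ip{T_{a_r}\cdots T_{a_1}e}{f}
  =\ip e{v_{a_1}}\ip{u_{a_1}}{v_{a_2}}\cdots
   \ip{u_{a_{r-1}}}{v_{a_r}}\ip{u_{a_r}}f .
\]
Apply Theorem~\ref{t:chains} with $\alpha_a=\ip e{v_a}$ and
$\beta_a=\ip{u_a}f$. By \eqref{e:exp},
\[
  \|c^TX-(c^Tx^\circ)e\|=\int c^T(x(\theta)-x^\circ)\,d\mu(\theta).
\]
Here $\mu$ is a probability measure and $x(\theta)\in\Sigma_K$ on its
support. Taking real parts proves \eqref{e:main}.

By \eqref{e:main}, no real linear functional separates a point of
$\mathcal E$ from the compact convex set $\conv\Sigma_K$. This gives the last
inclusion.
\end{proof}

\begin{cor}
Under the same assumptions, the disc $\{c^Tx^\circ;\Delta(c)\}$ contains
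$c^T\Sigma$ and is contained in the convex hull of $c^T\Sigma_K$. For
rational data its radius can be computed to any prescribed number of digits
in polynomial time. In particular this holds for every component of the
solution.
\end{cor}

\begin{proof}
Apply \eqref{e:main} to $\zeta c$ for all $|\zeta|=1$, noting that
$\Delta(\zeta c)=\Delta(c)$, and use Proposition~\ref{p:comp}.
\end{proof}

\subsection{A spectral criterion for the iteration}

Now let $\A=\{M;R\}$ be any square circular interval matrix. Its graph may
have cycles. Consider the process $x^{(k+1)}=A_kx^{(k)}+b_k$, where
$A_k\in\A$ may change at every step. The process forgets its initial value,
for every choice of the $A_k$, exactly when the joint spectral radius
\[
  \hat\rho(\A)=\lim_{k\to\infty}\ \max_{A_1,\dots,A_k\in\A}
  \|A_k\cdots A_1\|^{1/k}
\]
is less than $1$. We shall use the theorem of Rota and Strang \cite{RS}: for
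every $\lambda>\hat\rho(\A)$ there is a norm on $\C^n$ in which all matrices
of $\A$ have operator norm at most $\lambda$.

For $x\in\C^n$ and $w\in\C^{n\times n}$ put
$y_i=\sum_{j=1}^n(M_{ij}x_j+R_{ij}w_{ij})$. For a Hermitian matrix $P$,
numbers $\tau_{ij}\ge0$ and $t>0$, consider the Hermitian form
\[
  S_{P,\tau}(x,w)=y^*Py-t^2x^*Px+
  \sum_{i,j}\tau_{ij}\bigl(|x_j|^2-|w_{ij}|^2\bigr).
\]
Let $\sigma(\A)$ be the infimum of those $t$ for which $S_{P,\tau}$ is
negative semidefinite for some positive definite $P$ and some $\tau\ge0$. For
fixed $t$ this is a linear matrix inequality of polynomial size. It is the
usual diagonal scaling test.

\begin{thm}\label{t:spec}
For every square circular interval matrix $\A$ and every integer $d\ge1$,
\[
  \hat\rho(\A)\le\sigma(\A)\le5^{1/d}\,\hat\rho\bigl(\A^{[K_d]}\bigr).
\]
\end{thm}

\begin{proof}
If $S_{P,\tau}\le0$, the substitution $w_{ij}=\theta_{ij}x_j$ shows that
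$(Ax)^*PAx\le t^2x^*Px$ for all $A\in\A$. This proves the left inequality.
For the right one, fix $0<t<\sigma(\A)$ and
$\lambda>\hat\rho(\A^{[K_d]})$. We show that $t^d\le5\lambda^d$.

\emph{Step 1: duality.} No form $S_{P,\tau}$ with $P\succeq0$ and $\tau\ge0$
is negative definite, since otherwise $P$ could be perturbed to a positive
definite matrix. Apply the minimax theorem to $\tr(S_{P,\tau}Z)$, over
$\tr P+\sum\tau_{ij}=1$ and over $Z\succeq0$ with $\tr Z=1$. It gives one
such $Z$ with $\tr(S_{P,\tau}Z)\ge0$ for all $P\succeq0$ and $\tau\ge0$.

Write $Z=\sum_l(x^l,w^l)(x^l,w^l)^*$, and regard $X_j=(x_j^l)_l$,
$U_{ij}=(w_{ij}^l)_l$ and $Y_i=\sum_j(M_{ij}X_j+R_{ij}U_{ij})$ as vectors in
$H$. Taking a single $\tau_{ij}$, or $P=\bar cc^T$, we find
\[
  \|U_{ij}\|\le\|X_j\|\le1,\qquad
  \|c^TY\|\ge t\|c^TX\|\quad(c\in\C^n).
\]
Since $Z\ne0$, some $X_{j_0}$ is nonzero.

\emph{Step 2: a growing trajectory.} Starting from $X^{(0)}=X$, we construct
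vectors with
\[
  X_i^{(k+1)}=\sum_j\bigl(M_{ij}X_j^{(k)}+R_{ij}U_{ij}^{(k)}\bigr),\qquad
  \|U_{ij}^{(k)}\|\le\|X_j^{(k)}\|,
\]
such that $\|c^TX^{(k)}\|\ge t^k\|c^TX\|$ for all $c$.

Suppose this inequality holds for $k$. Let $H_0$ be a finite-dimensional
subspace containing all $X_j^{(k)}$, $X_j$ and $U_{ij}$. The inequality gives
a contraction $C$ of $H_0$ with $CX_j^{(k)}=t^kX_j$. Extend it to the
coisometry $V=\bigl(C,\ (1-CC^*)^{1/2}\bigr)$ from $H_0\oplus H_0\subset H$
onto $H_0$, and set $U_{ij}^{(k)}=t^kV^*U_{ij}$. Then
$\|U_{ij}^{(k)}\|\le t^k\|X_j\|\le\|X_j^{(k)}\|$ and
$VX_i^{(k+1)}=t^kY_i$. Hence the inequality holds for $k+1$.

\emph{Step 3: comparison with scalar trajectories.} Fix a norm $|\cdot|_*$ in
which all matrices of $\A^{[K_d]}$ have norm at most $\lambda$, and fix
$q\ge1$. For $a=(k,i,j)$ with $0\le k<qd$, define $u_a$ and $v_a$ from
$U_{ij}^{(k)}$ and $X_j^{(k)}$ as in the proof of Theorem~\ref{t:main}. Add
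the vectors $X_j$ to the list of $u$'s, and add the unit vector $f$ in the
direction of $X_{j_0}^{(qd)}$ to the list of $v$'s. Apply Theorem~\ref{t:G}
to these two lists. It gives variables $\xi_u,\eta_v$ on a finite probability
space $\Omega$.

Say that a function $x\colon\Omega\to\C^n$ \emph{represents} $X^{(k)}$ if
$\E\,x_j\eta_v=\ip{X_j^{(k)}}v$ for all $j$ and all listed $v$. For instance,
$x_j=2\xi_{X_j}$ represents $X^{(0)}$.

Suppose that $x$ represents $X^{(k)}$ and $k+d\le qd$. Use the next $d$ steps
as levels, and expand the product of their matrices
$(M_{ij}+R_{ij}\theta_a)$ as
\[
  M^d+\sum_{\text{chains}}\Gamma_{a_1\dots a_r}
  \theta_{a_r}\cdots\theta_{a_1},
\]
with matrix coefficients $\Gamma$. For $\omega',\omega\in\Omega$ put
\[
  W(\omega',\omega)=\sum_{\text{chains}}\Gamma_{a_1\dots a_r}\,
  \eta_{v_{a_1}}(\omega')\ip{u_{a_1}}{v_{a_2}}\cdots
  \ip{u_{a_{r-1}}}{v_{a_r}}\,\xi_{u_{a_r}}(\omega).
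\]
By Theorem~\ref{t:chains}, $M^d+W(\omega',\omega)$ is an average of products
of $d$ matrices from $\A^{[K_d]}$. So $W(\omega',\omega)$ has norm at most
$2\lambda^d$. Define
\[
  x'(\omega)=M^dx(\omega)+2\,\E_{\omega'}W(\omega',\omega)x(\omega').
\]
Then $\max|x'|_*\le5\lambda^d\max|x|_*$. With inner products taken
componentwise,
\begin{align*}
  \E\,x'\eta_v&=M^d\ip{X^{(k)}}v+\sum_{\text{chains}}\Gamma_{a_1\dots a_r}
  \ip{X^{(k)}}{v_{a_1}}\ip{u_{a_1}}{v_{a_2}}\cdots\ip{u_{a_r}}v\\
  &=\ip{X^{(k+d)}}v .
\end{align*}
Thus $x'$ represents $X^{(k+d)}$.

Repeat this $q$ times and take $v=f$. We get
\[
  t^{qd}\|X_{j_0}\|\le\|X_{j_0}^{(qd)}\|\le C_*(5\lambda^d)^q,
\]
where $C_*$ depends only on the norm $|\cdot|_*$. Letting $q\to\infty$ gives
$t^d\le5\lambda^d$.
\end{proof}

\begin{cor}
Let $0<\varepsilon<1$ and $d=\lceil2/\varepsilon\rceil$. If
$\hat\rho(\A^{[K_d]})\le1-\varepsilon$, then $\sigma(\A)<1$, so the linear
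matrix inequality certifies convergence for $\A$. The inflation is
$O(\log(2/\varepsilon))$ in every dimension.
\end{cor}

\begin{proof}
We have $5^{1/d}\le5^{\varepsilon/2}<\exp(\varepsilon)<1/(1-\varepsilon)$.
\end{proof}

\begin{remark}
The classical criterion for the iteration carried out in interval arithmetic
is $\rho(|M|+R)<1$ \cite[Theorem~12.1]{AH}. It is the one with which the
idempotent criterion is compared in \cite{LS}. It admits no bound like
Theorem~\ref{t:spec}: if $M$ is the unitary Fourier matrix and $R=0$, then
$\hat\rho(\A^{[K]})=1$ for all $K$, whereas $\rho(|M|)=\sqrt n$.
\end{remark}

\section{Limits of generalization: cycles and real intervals}\label{s:lim}

For systems with cycles, the quality of $\mathcal E$ is tied to the gap
between the complex structured singular value and its diagonal scaling bound.
Treil \cite{Treil} proved that this gap is unbounded. The following example
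shows that Theorem~\ref{t:main} then fails by a power of the dimension. It is
a discrete form of the similarity principle for the equation
$\bar\partial y=ay$, and it uses a known identity for Cauchy-type
determinants, whose proof we include.

\begin{prop}\label{p:cyc}
For $n=m^2$, $m\ge2$, there is a circular interval system of order $2n$ for
which $\mathcal E$ is unbounded, although $\Sigma_K=\{0\}$ whenever
\[
  K\le\frac{n-1}{8\sqrt{n(1+\ln n)}} .
\]
\end{prop}

\begin{proof}
Let $z_1,\dots,z_n\in\C$ form an $m\times m$ grid of unit spacing centred at
$0$. Put $C_{ij}=1/(z_i-z_j)$ for $i\ne j$, $C_{ii}=0$, and $s=\|C\|$. We
have $\sum_{i,j}z_iC_{ij}=n(n-1)/2$ and $|z_i|\le\sqrt{n/2}$. Hence
$s\ge(n-1)/\sqrt{2n}$. Consider the system
\[
  y=Cx,\qquad x_i=a_iy_i,\qquad a_i\in\{0;1/s\}.
\]

Choose unit vectors $p,q$ with $Cp=sq$ and $C^*q=sp$. Since $C^T=-C$, also
$C\bar q=-s\bar p$. The vectors $X_i=(p_i,\bar q_i)\in\C^2$ therefore satisfy
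$\|(CX)_i\|=s\|X_i\|$. So $(X,CX)$ and all its multiples are vector
solutions, and $\mathcal E$ contains all multiples of $(p,sq)$.

Next expand $\det(1-\operatorname{diag}(a)C)$ over permutations. On any set
of at least three indices, the sum of $\prod_iC_{i\pi(i)}$ over all cyclic
orders $\pi$ is zero. Indeed, inserting a fixed index $l$ into the arc $(i,j)$
of a cycle on the other indices multiplies the product by
\[
  \frac{z_i-z_j}{(z_i-z_l)(z_l-z_j)}=\frac1{z_i-z_l}-\frac1{z_j-z_l},
\]
and these factors add up to zero around the cycle. Only fixed points and
transpositions remain. Thus the determinant equals $Z_{\{1,\dots,n\}}$, where
\[
  Z_J=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}w_{ij},\qquad
  w_{ij}=\frac{a_ia_j}{(z_i-z_j)^2},
\]
and $\mathcal M$ runs over all matchings in $J$, not necessarily perfect.

At most $8k$ grid points lie at distance $k$ from $z_i$ in the maximum norm.
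So for $|a_i|\le K/s$ and $K$ as in the statement,
\[
  \sum_{j\ne i}|w_{ij}|\le8(1+\ln n)K^2/s^2\le\tfrac14 .
\]
For $i\in J$ we have
$Z_J=Z_{J\setminus\{i\}}+\sum_{j\in J\setminus\{i\}}w_{ij}Z_{J\setminus\{i,j\}}$.
Induction on $|J|$ now gives $|Z_J|\ge\frac12|Z_{J\setminus\{i\}}|>0$. The
determinant does not vanish, and hence $\Sigma_K=\{0\}$.
\end{proof}

\begin{remark}
The proof shows that $\rho(\Theta C)\le\sqrt{32(1+\ln n)}$ for all complex
diagonal contractions $\Theta$. The equalities $\|(CX)_i\|=s\|X_i\|$ show
that $\|DCD^{-1}\|\ge s$ for all invertible diagonal $D$. So for these
matrices the gap considered by Treil is at least of order $\sqrt{n/\log n}$.
\end{remark}

\begin{remark}
The inflated data must also be allowed to be complex. Take $d\ge2$, $x_1=1$
and $x_k=a_kx_{k-1}$ for $2\le k\le d$, with real
$a_k\in[1-\delta,1+\delta]$ and $\delta=1/(d-1)$. Since
$(1+\delta)^{d-1}\ge2$, every interval centred at $x_d^\circ=1$ that encloses
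$x_d$ contains $0$. But real inflation by a factor $K<d-1$ produces only
positive values of $x_d$. With discs, Theorem~\ref{t:main} needs only the
factor $K_d$ for every acyclic system of this depth.
\end{remark}

\end{document}
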